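\documentclass[acmsmall,nonacm]{acmart}

\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\def\R{{\mathbb R}}
\def\Pb{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Why Do Outsourced Initial Points Work? A Short Proof by Shrinking the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Dong, and Tong showed that a small outsourced data set suffices to initialize a non-convex risk minimization. With high probability, samples from the Gibbs distribution of the empirical risk reach the attraction region of the global minimum. Their proof combines a landscape theorem for empirical risks, a covering argument, and a Laplace-type estimate. We give a short, self-contained proof that replaces all three by one fact, used twice: shrinking a $d$-dimensional ball by a factor $t$ toward one of its points gives a subset of relative volume $t^d$. The proof needs fewer assumptions, has explicit constants, and reduces the sample size from order $d\log(1/\rho)$ to order $d+\log(1/\rho)$ at confidence level $1-\rho$. It also covers the two optimization-based variants of the method.
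\end{abstract}

\keywords{Non-convex optimization, initialization, Gibbs distribution}

\maketitle

\section{Introduction}
A local optimizer applied to a non-convex risk $F(\theta)=\E[f(\theta,X)]$ is only as good as its starting point. If the attraction region of the global minimum is a ball of radius $r$ inside the unit ball of $\R^d$, it takes about $r^{-d}$ uniformly random starts to hit it. Chen, Dong, and Tong \cite{cdt} proposed handing this search to an outside facility that sees only $n$ data points. Their scheme has two phases:
\begin{itemize}
\item {\em Exploration:} The facility forms the empirical risk $\Fhat_n$ and draws $L$ points from $\pi_\beta\propto\exp(-\beta\Fhat_n)$, each up to a total variation error $\delta_\beta$.
\item {\em Exploitation:} The owner of the data runs a local optimizer on $F$ from these points.
\end{itemize}
Suppose that $F$ is $\mu$-strongly convex on an attracting ball of radius $r$ and exceeds its minimum by at least $\alpha$ outside that ball. Put $\delta=\mu\wedge r\wedge\alpha/4$. The main theorem of \cite[Section 3.1]{cdt} says that, under regularity conditions, if $n\ge n(\delta,\rho,d)=O(d\log(1/\rho)/\delta^2)$ and $\beta\ge\Omega(r^{-2})$, then the event $\cF_0$ that the scheme misses the global minimum satisfies
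\begin{equation}\label{eq:cdt}
\Pb(\cF_0)\le\rho+\exp\big(CL\cdot\max\{-\beta\alpha/2+d\log\beta,\ \log(2\delta_\beta)\}\big)
\end{equation}
for some constant $C\in(0,\infty)$.

The original proof first shows that $\Fhat_n$ matches $F$ in its values, gradients, Hessians, and stationary points. The last three comparisons are imported from Theorems 1 and 2 of Mei, Bai, and Montanari \cite{mbm}, and the first is proved with an $\varepsilon$-net. A Gaussian integral then bounds the normalizing constant of $\pi_\beta$. We ask how much of this is needed for \eqref{eq:cdt}.

{\bf Our contribution.}
First, we prove \eqref{eq:cdt} from scratch, starting from the following observation. Let $U$ be uniform on the unit ball $\Theta$, and fix $\theta\in\Theta$ and $t\in(0,1]$. By convexity, $\theta+t(U-\theta)$ is uniform on a subset of $\Theta$, whose relative volume is $t^d$. Hence, for every measurable $\varphi\ge0$,
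\begin{equation}\label{eq:shrink}
\E_U\,\varphi\big(\theta+t(U-\theta)\big)\le t^{-d}\,\E_U\,\varphi(U).
\end{equation}
Taking $\varphi$ to be an exponential of the squared gradient error controls $\Fhat_n-F$ on all of $\Theta$. Taking $\varphi=\exp(-\beta\Fhat_n)$ controls the normalizing constant. There are no nets, no chaining, and no empirical Hessians or stationary points. The entire proof is in Appendices \ref{app:approx} and \ref{app:sampling}.

Second, the shorter argument proves more. It gives $C=1$ with $n$ of order $(d+\log(1/\rho))/\alpha^2$, and it avoids the factor $\log n$ that is suppressed in the $O(\cdot)$ above. It uses neither strong convexity nor a Morse condition, and the only tail condition is on the gradient of the loss. The guarantees for the other procedures of \cite{cdt} follow in a few lines.

{\bf Related literature.}
The algorithms and the bound \eqref{eq:cdt} are due to \cite{cdt}, and we know of no other proof of that theorem. We keep its outline, which is to compare $\Fhat_n$ with $F$, bound a ratio of Gibbs integrals, and condition on successive samples. The last step is taken from \cite{cdt} unchanged.

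The rate in our uniform bound, Lemma \ref{lem:approx}, is known. It follows from chaining \cite[Chapter 8]{vershynin}, which is how Zekhnini, Escande, and Iutzeler \cite{zei} place empirical minimizers in the correct basin. Belomestny and Spokoiny \cite[Section 5.2]{bs} give bounds of this kind under exponential moments of the gradient, based on majorizing measures. Using these results here would move the main work into a citation. One could instead prune the proof in \cite{cdt} down to its net argument, but that still requires a covering estimate, control of a random Lipschitz constant, and a choice of mesh, and it loses a logarithm. In our proof the integral $\int_0^1\log(1/t)\,dt=1$ takes the place of these steps.

The individual devices are classical. Averaging the fundamental theorem of calculus over segments is the usual route to Morrey's inequality \cite[Chapter 7]{gt}. Controlling a whole sample path by one exponential integral is the idea of Garsia, Rodemich, and Rumsey \cite{grr}. Linearizing a squared norm with an auxiliary Gaussian vector appears, for example, in Hsu, Kakade, and Zhang \cite{hkz}. Shrinking the domain toward the optimum to bound an integral from below is the argument of Blum and Kalai \cite{bk} for universal portfolios; see also \cite{hak}. Maurer \cite{maurer} likewise bounds a Gibbs normalizing constant by the volume of a sublevel set. What we add is the combination of these devices into a direct proof of \eqref{eq:cdt}.

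{\bf Notations.}
The Euclidean norm is $\|\cdot\|$, and $\wedge$, $\vee$ stand for minimum and maximum. The symbol $\E_U$ averages over $U$ alone, with the data held fixed. The total variation distance between $P$ and $Q$ is $\sup_A|P(A)-Q(A)|$. We set $\log0=-\infty$, and all maps are assumed measurable.

\section{Methodology}
We recall the setting of \cite{cdt}. The risk $F(\theta)=\E_{X\sim\xi}[f(\theta,X)]$ is defined on $\Theta=\{\theta\in\R^d:\|\theta\|\le1\}$ and has a global minimizer $\theta_0^*$. A deterministic optimizer started at $\theta$ returns $\cT(\theta)$. From independent data $x_1,\ldots,x_n\sim\xi$ and an inverse temperature $\beta>0$, the facility forms
\[
\Fhat_n(\theta)=\frac1n\sum_{i=1}^nf(\theta,x_i),\qquad
\pi_\beta(A)=\frac{\E_U\big[1_A(U)\,e^{-\beta\Fhat_n(U)}\big]}{\E_U\,e^{-\beta\Fhat_n(U)}}.
\]
It then draws approximate, possibly dependent, samples $\theta_1,\ldots,\theta_L\in\Theta$ from $\pi_\beta$.

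\paragraph{Procedures with the sampling approach}
All $L$ samples are returned, and $\cT$ is run from each. The failure event $\cF_0$ is that $\cT(\theta_i)\ne\theta_0^*$ for every $i$.

\paragraph{Procedures with the optimization approach}
A single point $\theta^0$ is returned. The \emph{annealing} rule picks a sample with the least value of $\Fhat_n$. The \emph{sampling-assisted optimization} (SAO) rule first refines the samples with a descent method $\hat\cT:\Theta\to\Theta$, meaning that $\Fhat_n(\hat\cT(\theta))\le\Fhat_n(\theta)$. It then picks a refined point with the least value of $\Fhat_n$. The failure event $\cT(\theta^0)\ne\theta_0^*$ is called $\cF_1$ for SAO and $\cF_2$ for annealing.

\section{Theoretical guarantee in finding the global minimum}
This section states the results, and Appendix \ref{app} proves them. Our assumptions are labeled by letters to distinguish them from Assumptions 1--5 of \cite{cdt}, which imply them (Appendix \ref{app:compare}).

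\paragraph{Conditions on the energy landscapes}
We need $F$ to rise at a bounded rate near its minimum, and we need $\cT$ to succeed from points of low risk.

\begin{assumption}\label{a:smooth}
$\nabla F$ is $M$-Lipschitz on $\Theta$, and $\nabla F(\theta_0^*)=0$.
\end{assumption}

\begin{assumption}\label{a:gap}
For some $\alpha>0$, every $\theta\in\Theta$ with $F(\theta)<F(\theta_0^*)+\alpha$ has $\cT(\theta)=\theta_0^*$.
\end{assumption}

The noise enters only through the gradient of the loss.

\begin{assumption}\label{a:noise}
$F$ and, almost surely, $f(\cdot,X)$ are continuously differentiable. For some $\tau>0$ and all $\theta\in\Theta$, $\lambda\in\R^d$,
\[
\E\exp\la\lambda,\nabla_\theta f(\theta,X)-\nabla F(\theta)\ra\le\exp(\tau^2\|\lambda\|^2/2).
\]
\end{assumption}

Adding a constant to $\Fhat_n$ does not change $\pi_\beta$, so it is enough to compare $\Fhat_n$ with $F$ up to a constant.

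\begin{definition}
$\Fhat_n$ is \emph{$\delta$-close} to $F$ if $g=\Fhat_n-F$ satisfies $|g(\theta)-g(\theta')|\le\delta$ for all $\theta,\theta'\in\Theta$.
\end{definition}

\begin{lemma}\label{lem:approx}
Let Assumption \ref{a:noise} hold, and let $\delta>0$ and $\rho\in(0,1)$. If
\[
n\ge n_0(\delta,\rho,d):=\frac{64\tau^2\big(2d+\log(1/\rho)\big)}{\delta^2},
\]
then $\Fhat_n$ is $\delta$-close to $F$ with probability at least $1-\rho$.
\end{lemma}

\subsection{Performance of the sampling approach}
As the target for the samples we take a sublevel set of the empirical risk,
\[
G_\alpha=\big\{\theta\in\Theta:\ \Fhat_n(\theta)<\Fhat_n(\theta_0^*)+3\alpha/4\big\}.
\]
Its points have low true risk, and it carries most of the mass of $\pi_\beta$ when $\beta$ is large.

\begin{proposition}\label{prop:gibbs}
Let Assumption \ref{a:smooth} hold, let $\alpha>0$, and suppose $\Fhat_n$ is $(\alpha/4)$-close to $F$. Then $F<F(\theta_0^*)+\alpha$ on $G_\alpha$, and for $\beta\ge4\vee64M$,
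\[
\pi_\beta(G_\alpha^c)\le\tfrac12\,\beta^de^{-\beta\alpha/2}.
\]
\end{proposition}

The sampler is allowed the same error as in \cite{cdt}.

\begin{assumption}\label{a:sampler}
For each $i$, the conditional law of $\theta_i$ given the data and $\theta_1,\ldots,\theta_{i-1}$ is within total variation distance $\delta_\beta$ of $\pi_\beta$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:smooth}--\ref{a:sampler} hold and let $\rho\in(0,1)$. If $n\ge n_0(\alpha/4,\rho,d)$ and $\beta\ge4\vee64M$, then for every $L\ge1$,
\begin{equation}\label{eq:main}
\Pb(\cF_0)\le\rho+\exp\big(L\cdot\max\{-\beta\alpha/2+d\log\beta,\ \log(2\delta_\beta)\}\big).
\end{equation}
\end{theorem}

Theorem \ref{thm:main} contains \eqref{eq:cdt}, with $C=1$. For $\delta=\mu\wedge r\wedge\alpha/4$ and $\rho\le1/2$, we have $n_0(\alpha/4,\rho,d)\le n_0(\delta,\rho,d)=O(d\log(1/\rho)/\delta^2)$. Also $r\le1$, so the condition on $\beta$ holds whenever $\beta\ge(4\vee64M)r^{-2}$. Appendix \ref{app:compare} checks our sample size against the exact formula for $n(\delta,\rho,d)$, for all $\rho\in(0,1)$. It also shows that the constant in $\beta\ge\Omega(r^{-2})$ has to depend on $F$.

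\subsection{Performance of the optimization approaches}
Neither selection nor descent can leave a sublevel set of $\Fhat_n$. For this reason the optimization rules need no further estimates. In particular, the smaller radius that \cite{cdt} introduces for annealing is unnecessary.

\begin{theorem}\label{thm:opt}
Under the hypotheses of Theorem \ref{thm:main}, the bound \eqref{eq:main} also holds for $\Pb(\cF_1)$ and $\Pb(\cF_2)$.
\end{theorem}

\subsection{Extension to $\epsilon$-global minimum}
Without Assumption \ref{a:gap}, one can still aim for a point whose risk is at most $F(\theta_0^*)+\epsilon$. For any of the three procedures, let $\cF_\epsilon$ be the event that no run of $\cT$ returns such a point. Here we require $\cT$ to be a descent method, a property used implicitly in the proof of the corresponding result of \cite[Section 3.3]{cdt}.

\begin{theorem}\label{thm:eps}
Let Assumptions \ref{a:smooth}, \ref{a:noise}, and \ref{a:sampler} hold, and suppose $F(\cT(\theta))\le F(\theta)$ on $\Theta$. Let $\epsilon>0$ and $\rho\in(0,1)$. If $n\ge n_0(\epsilon/4,\rho,d)$ and $\beta\ge4\vee64M$, then
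\[
\Pb(\cF_\epsilon)\le\rho+\exp\big(L\cdot\max\{-\beta\epsilon/2+d\log\beta,\ \log(2\delta_\beta)\}\big).
\]
\end{theorem}

The bound in \cite{cdt} has $\epsilon/6$ where this one has $\epsilon/2$.

\section{Conclusion, Limitations, Future Works}
Two applications of the volume inequality \eqref{eq:shrink} prove the initialization guarantee of \cite{cdt}, with weaker hypotheses and less data.

The argument has two limitations. 1) It compares only the values of $\Fhat_n$ and $F$. The correspondence between their stationary points \cite{mbm} is neither used nor recovered. 2) Like \cite{cdt}, it takes the sampler as given. Bounding the cost of meeting Assumption \ref{a:sampler} at the required $\beta$ is a separate problem.

\appendix

\section{Technical verifications}\label{app}

\subsection{Approximation accuracy and data complexity}\label{app:approx}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
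Put $g=\Fhat_n-F$ and $q(\theta)=n\|\nabla g(\theta)\|^2/(4\tau^2)$. We control all of $g$ by the single random variable $W=\E_U\,e^{q(U)}$.

By Assumption \ref{a:noise} and independence, $\E\exp\la\lambda,\nabla g(\theta)\ra\le\exp(\tau^2\|\lambda\|^2/(2n))$. Let $Z\sim\mathcal N(0,I_d)$ be independent of the data. For fixed $\theta$,
\[
\E\,e^{q(\theta)}=\E\exp\Big\la\sqrt{\tfrac{n}{2\tau^2}}\,Z,\nabla g(\theta)\Big\ra\le\E\,e^{\|Z\|^2/4}=2^{d/2}\le e^d,
\]
where the first step integrates out $Z$ and the second integrates out the data. Thus $\E W\le e^d$, and Markov's inequality gives $\log W\le d+\log(1/\rho)$ with probability at least $1-\rho$.

Fix data for which this holds. Take any $\theta\in\Theta$ and write $U_t=\theta+t(U-\theta)$. By Jensen's inequality and \eqref{eq:shrink},
\[
\E_U\,q(U_t)\le\log\E_U\,e^{q(U_t)}\le d\log(1/t)+\log W.
\]
Now $g(U)-g(\theta)=\int_0^1\la\nabla g(U_t),U-\theta\ra\,dt$ and $\|U-\theta\|\le2$. By Cauchy--Schwarz and $\int_0^1\log(1/t)\,dt=1$,
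\[
\big|\E_U\,g(U)-g(\theta)\big|^2\le4\int_0^1\E_U\|\nabla g(U_t)\|^2\,dt\le\frac{16\tau^2}{n}\,(d+\log W)\le\frac{\delta^2}{4}.
\]
So every value of $g$ is within $\delta/2$ of the same number $\E_U\,g(U)$.
\end{proof}

\subsection{Performance analysis of the sampling approach}\label{app:sampling}

\begin{proof}[Proof of Proposition \ref{prop:gibbs}]
Subtracting a constant from each function, we may assume $\Fhat_n(\theta_0^*)=F(\theta_0^*)=0$. Then $|\Fhat_n-F|\le\alpha/4$ on $\Theta$, so $F<\alpha$ on $G_\alpha=\{\Fhat_n<3\alpha/4\}$.

Let $t=4/\beta\le1$. The point $U_t=\theta_0^*+t(U-\theta_0^*)$ is within $2t$ of $\theta_0^*$, so Assumption \ref{a:smooth} gives $\beta F(U_t)\le2\beta Mt^2=32M/\beta\le1/2$. By \eqref{eq:shrink},
\[
\E_U\,e^{-\beta\Fhat_n(U)}\ge t^d\,\E_U\,e^{-\beta\Fhat_n(U_t)}\ge(4/\beta)^de^{-1/2-\beta\alpha/4}\ge2\beta^{-d}e^{-\beta\alpha/4}.
\]
The left side is the denominator of $\pi_\beta(G_\alpha^c)$. The numerator is at most $e^{-3\beta\alpha/4}$, and dividing gives the claim.
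\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:approx}, $\Fhat_n$ is $(\alpha/4)$-close to $F$ outside an event of probability at most $\rho$. Condition on such data. By Proposition \ref{prop:gibbs} and Assumption \ref{a:sampler}, each sample, given the earlier ones, misses $G_\alpha$ with probability at most
\[
\tfrac12\beta^de^{-\beta\alpha/2}+\delta_\beta\le\max\{\beta^de^{-\beta\alpha/2},\,2\delta_\beta\}=:p.
\]
Hence all $L$ samples miss $G_\alpha$ with conditional probability at most $p^L$. If some $\theta_i$ lies in $G_\alpha$, then $F(\theta_i)<F(\theta_0^*)+\alpha$, and $\cT(\theta_i)=\theta_0^*$ by Assumption \ref{a:gap}. Therefore $\Pb(\cF_0)\le\rho+p^L$, which is \eqref{eq:main}.
\end{proof}

\subsection{Performance analysis of the optimization approaches}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Both rules return a point with $\Fhat_n(\theta^0)\le\min_i\Fhat_n(\theta_i)$. So $\theta^0\in G_\alpha$ whenever some sample lies in $G_\alpha$, and the preceding proof applies with $\theta^0$ in its last step.
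\end{proof}

\subsection{Performance analysis for extension to $\epsilon$-global minimum}

\begin{proof}[Proof of Theorem \ref{thm:eps}]
Repeat the last two proofs with $\epsilon$ in place of $\alpha$. Assumption \ref{a:gap} entered only at the end, after an initial point $\theta$ with $F(\theta)<F(\theta_0^*)+\epsilon$ had been found. At that step, use $F(\cT(\theta))\le F(\theta)$ instead.
\end{proof}

\subsection{Comparison with the original hypotheses}\label{app:compare}
The proofs above do not use this subsection. It confirms that Theorem \ref{thm:main} covers the theorem of \cite{cdt} in full.

\paragraph{The assumptions}
Assumptions 2 and 3 of \cite{cdt} provide a ball $\cB_r(\theta_0^*)\subseteq\Theta$ on which $\cT\equiv\theta_0^*$ and $F$ is $\mu$-strongly convex, and outside which $F\ge F(\theta_0^*)+\alpha$. This gives Assumption \ref{a:gap} and $r\le1$. It also makes $\theta_0^*$ an interior minimizer, so $\nabla F(\theta_0^*)=0$.

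Their Assumption 4(2) says that $\nabla_\theta f(\theta,X)$ is $\tau^2$-sub-Gaussian about its mean. Their Assumption 4(4) says that the Lipschitz constant of $\nabla_\theta f(\cdot,X)$ has mean at most $J_*\le\tau^3d^{c_h}$. By dominated convergence, $\nabla F=\E\nabla_\theta f(\cdot,X)$. Assumptions \ref{a:smooth} and \ref{a:noise} follow, and the least valid $M$ satisfies $\mu\le M\le J_*$. Finally, their Assumption 5 requires total variation error at most $\delta_\beta$ from every starting state of the sampler, which gives Assumption \ref{a:sampler}.

\paragraph{The sample size}
Let $\delta=\mu\wedge r\wedge\alpha/4$ and $\kappa=c_h\vee1\vee\log(\tau/\rho)$. The exact condition $n\ge n(\delta,\rho,d)$ of \cite{cdt} implies
\[
n^{1-\iota}\ge C_\iota C_0\kappa d\,\tau^2/\delta^2
\qquad\text{and}\qquad n\ge4C_0\kappa d\log d.
\]
Here $\iota\in(0,1)$, the constant $C_\iota$ satisfies $\log m\le C_\iota m^\iota$ for all $m\ge1$, and $C_0$ is an unspecified absolute constant. We show that $C_0\ge768$ is enough.

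Taking $m=3$ gives $C_\iota\ge1/3$, so $C_\iota n^\iota\ge\frac13\vee\log n\ge(1+\log n)/4$. The first condition therefore yields
\begin{equation}\label{eq:their-n}
n\ge192\,\kappa d(1+\log n)\,\tau^2/\delta^2,
\end{equation}
and the second yields $n\ge d$. Since $\delta\le\mu\le\tau^3d^{c_h}\le\tau^3n^\kappa$, we get $n\ge\tau^2/\delta^2\ge\tau^{-4}n^{-2\kappa}$, and so $\log(1/\tau)\le\kappa\log n$. Consequently,
\[
2d+\log(1/\rho)=2d+\log(\tau/\rho)+\log(1/\tau)\le3\kappa d(1+\log n).
\]
With \eqref{eq:their-n}, this gives $n\ge n_0(\delta,\rho,d)\ge n_0(\alpha/4,\rho,d)$.

\paragraph{The inverse temperature}
The constant in $\beta\ge\Omega(r^{-2})$ is not specified in \cite{cdt}, whose proof absorbs a bound on $\nabla^2F$ into its $O(\cdot)$ terms. Our constant depends on $M$. The following example shows that no constant independent of $F$ can work.

Fix any $\beta>0$, take $d=2$, and consider the noiseless loss
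\[
F(u,v)=h(u)+32\big(v-b(u)\big)^2.
\]
Here $b$ is smooth, with $b(0)=2$ and $b(u)=0$ for $|u|\ge1/4$. The function $h$ is smooth, with critical points exactly at $0$ and $\pm1/2$. It equals $K(u+1/2)^2$ for $u\le-1/4$, where $K\ge32$, and equals $2+(u-1/2)^2$ for $u\ge1/4$. The only stationary points of $F$ in $\Theta$ are the nondegenerate minima $(\pm1/2,0)$. Let $\cT$ send $\{u<0\}$ to $\theta_0^*=(-1/2,0)$ and all other points to $(1/2,0)$. Assumptions 1--4 of \cite{cdt} then hold with $r=1/4$ and $\alpha=2$, the remaining constants depending on $K$.

As $K\to\infty$, $F$ tends to infinity almost everywhere on $\{u<0\}$ and is unchanged on $\{u\ge1/4\}$. So $\pi_\beta(u<0)\le1/4$ for large $K$. A sampler that draws from $\pi_\beta$ conditioned on $\{u\ge0\}$ is then admissible with $\delta_\beta=1/4$, and it has $\Pb(\cF_0)=1$ for all $n$ and $L$. However, $-\beta+2\log\beta<0$, so for any fixed $C>0$ the right side of \eqref{eq:cdt} tends to $\rho<1$ as $L\to\infty$.

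\end{document}
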